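# Principal Eigenvalues of Compressed Data: A Proof Using One Column

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detection by principal component analysis (PCA) on compressed network traffic relies on the large eigenvalues of the covariance matrix surviving the compression. The main theorem of Pham, Saha, Lazarescu and Venkatesh bounds the change in these eigenvalues under a Gaussian sensing matrix. The usual proofs of such bounds need tail estimates for extreme singular values, obtained from Gaussian comparison and concentration or from a covering argument. We give a self-contained proof that needs only the moments of a chi-square variable and elementary inequalities. It bounds one column of one random matrix, applies Markov's inequality once, and recovers the stated constants. The printed theorem has an incorrect normalization and two unquantified assumptions. We correct the former, quantify the latter, and show that our conditions are necessary up to constant factors.

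## I. Introduction

A standard way to find volume anomalies in a network of $N$ links is to remove the $K$ principal components of the traffic and examine what remains. This is expensive when $N$ is large. Pham et al. [8] therefore replace each snapshot $\mathbf x$ by $\mathbf y=\Phi\mathbf x$, where $\Phi$ is an $M\times N$ Gaussian matrix. Their Theorem 1 compares the principal eigenvalues $\lambda_i$ before compression with their counterparts $\xi_i$ after it. It asserts that, for large $N$ and weak noise, with probability at least $1-\delta$,

$$
|\lambda_i-\xi_i|\le \sqrt2\,\lambda_1\left(3\sqrt{\frac KM}+\sqrt{\frac MN}+3\sqrt{\frac{2\ln(1/\delta)}M}\right),\qquad i=1,\dots,K. \tag{1}
$$

The linear algebra behind (1) is short. The difficulty is to bound the spectral norm of $A=G^TG-MI$, where $G$ is an $M\times K$ standard Gaussian matrix. Citing a theorem on the extreme singular values of $G$ only moves that work elsewhere.

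We bound the norm directly, using two observations. First, the law of $A$ is invariant under rotations, so the high moments of its norm are controlled by those of its first column. Second, the length of that column is an explicit function of two independent chi-square variables. The first observation also handles the noise.

Read literally, the theorem in [8] is false. It gives the entries of $\Phi$ variance $1/N$, which shrinks the signal eigenvalues by a factor of about $M/N$. We prove (1) for the standard variance $1/M$, which footnote 3 of [8] regards as equivalent for detection purposes.

Section II reviews earlier proofs and Section III fixes the model. Section IV states the results, Section V shows that the assumptions are needed, and Section VI concludes. The proof of (1) is in Appendices 1 and 2.

## II. Related Work

Pham et al. [8] combine a theorem on approximate invariant subspaces with singular value tail bounds for $\Phi$ and its blocks. Gilbert et al. [5] give a shorter reduction for data of exactly low rank, which only requires $\Phi$ to be nearly isometric on the signal subspace. Our reduction is an additive version of theirs.

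The remaining task is to prove this near isometry. The bound of Davidson and Szarek [3] has the sharp constant, and together with the reduction of [5] it is the shortest earlier route to (1) that we know. However, it rests on the Slepian–Gordon comparison inequalities and on Gaussian concentration of measure. The covering argument presented by Vershynin [11] is more elementary. It needs a Chernoff bound, a volume estimate for a net, an approximation lemma and a union bound. It must also be refined to give (1), since the usual net of size $9^K$ produces the coefficient $4\sqrt{\ln 9}\approx5.9$ in place of $3\sqrt2\approx4.24$. Zhivotovskiy [13] uses a variational principle, and Webb and Lynch-Davies [12] use resolvent barriers, to treat more general distributions. None of these tools is needed here.

Estimating a norm with a random test vector is an old idea, used by Dixon [4] and by Sankar et al. [9]. Barvinok [1] bounds maxima by high moments, and Harrow [6] uses moments in place of nets. The closest work is that of Dartois and McKenna [2] on random tensors. The averaging inequality in our Lemma 1 is equivalent to the matrix case of their Theorem 2.1(a), and they also use the second estimate in (4) below. The symmetrization in Lemma 2 is standard Gaussian decoupling; see [10, Section 5]. Our contribution is to apply the averaging to a column of the centered matrix $A$, which gives a closed-form bound accurate enough for (1).

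## III. Background and Problem Identification

### A. The traffic model

We write $\|\cdot\|$ for the Euclidean and spectral norms. The covariance matrices before and after compression are

$$
\Sigma_{\mathbf x}=\Psi_s\Lambda\Psi_s^T+R,\qquad \Sigma_{\mathbf y}=\Phi\Sigma_{\mathbf x}\Phi^T. \tag{2}
$$

Here $\Psi_s\in\mathbb R^{N\times K}$ has orthonormal columns, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K>0$, and the noise covariance satisfies $\|R\|\le\sigma^2$. Throughout, $1\le K\le M\le N$, and $\xi_1\ge\dots\ge\xi_M$ are the eigenvalues of $\Sigma_{\mathbf y}$.

This covers both conventions in [8]. Its main text takes $R=\sigma^2I$, so that the $\lambda_i$ are signal powers. Its appendix takes $R=\sigma^2(I-\Psi_s\Psi_s^T)$, so that they are eigenvalues of $\Sigma_{\mathbf x}$.

The only perturbation result we use is Weyl's inequality [7]: the $i$th largest eigenvalues of two symmetric matrices $P,Q$ of the same size differ by at most $\|P-Q\|$.

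### B. Chi-square moments

For a random variable $Y\ge0$, let $[Y]_p=(\mathbb E\,Y^p)^{1/p}$ be its $L^p$ norm. It is subadditive, nondecreasing in $p$, and multiplicative over independent factors. For an integer $p\ge1$, put

$$
\mu_n=[\chi^2_n]_p=\big(n(n+2)\cdots(n+2p-2)\big)^{1/p}. \tag{3}
$$

Then

$$
\mu_n\le n+p-1,\qquad \mu_1\ge 2p/e. \tag{4}
$$

The first estimate is the arithmetic–geometric mean inequality. For the second, concavity gives $\ln(2j+1)\ge\int_j^{j+1}\ln(2s)\,ds$, and we sum over $0\le j<p$.

## IV. Proposed Approach and Analysis

### A. Reduction to one column

**Lemma 1:** *Let $B$ be a random matrix with $k$ columns such that $\|Bu\|$ has the same law for every unit vector $u$. Then, for every integer $p\ge1$,*

$$
\big[\|B\|^2\big]_p\le\frac{\mu_k}{\mu_1}\,\big[\|Be_1\|^2\big]_p .
$$

By (4), the factor $\mu_k/\mu_1$ is at most $2e$ once $p\ge k/3$. We apply the lemma after centering, so that this constant multiplies only the error.

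**Lemma 2:** *Let $G\in\mathbb R^{M\times K}$ have iid $\mathcal N(0,1)$ entries, and let $A=G^TG-MI$. Then, for every integer $p\ge1$,*

$$
\big[\|A\|^2\big]_p\le\mu_M\,\mu_K\left(4+\frac{\mu_K}{\mu_1}\right).
$$

### B. Analysis

Fix $0<\delta<1$ and write

$$
\ell=\ln\frac1\delta,\qquad \varepsilon=\sqrt{\frac KM}+\sqrt{\frac{2\ell}M},\qquad \eta=3\sqrt2\,\varepsilon+\sqrt{\frac{2M}N}.
$$

The right side of (1) is then $\eta\lambda_1$. Our three assumptions correspond to the three made in [8].

- **(A1)** The entries of $\Phi$ are iid $\mathcal N(0,1/M)$. If the variance $1/N$ is kept, $\xi_i$ must be replaced by $(N/M)\xi_i$.
- **(A2)** $M\ge3\ell$. In the setting of [8], where $M$ is of order $K\log N$, this holds for each $\delta$ once $N$ is sufficiently large.
- **(A3)** $\sigma^2N/M\le\eta\lambda_1/400$. This quantifies the assumption $\lambda\gg\sigma^2$, which the proof in [8] uses to discard the noise.

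**Theorem 1:** *Under (A1) and (A2), with probability at least $1-\delta$,*

$$
\max_{1\le i\le K}|\lambda_i-\xi_i|\le4.14\,\lambda_1\varepsilon+9\sigma^2\frac NM. \tag{5}
$$

*If (A3) also holds, then (5) implies (1).*

*Remarks:* The bound (5) holds at every noise level and for all $K\le M\le N$. Neither $K/M$ nor $M/N$ has to be small, and no eigenvalue gap is required. The cost of the elementary argument is the constant $4.14$. It is below the $3\sqrt2$ of (1), but above the leading constant $2$ available from [3].

## V. Necessity of the Assumptions

The following result shows that (A1) is a required correction, and that (A2) and (A3) can be relaxed only in their constants. It is not used in the proof of Theorem 1.

**Proposition 1:** *Let $R=\sigma^2I$.*

*(a) Let $\Phi$ have iid $\mathcal N(0,1/N)$ entries. Take $\sigma=0$ and $M=\lceil K\ln N\rceil$, with $K$ and $\delta$ fixed. Then the probability that (1) holds tends to $0$ as $N\to\infty$.*

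*(b) Under (A1), if $2\le M\le\ell/16$, then (1) fails with probability greater than $\delta$.*

*(c) Under (A1), if $N\ge100$ and $\sigma^2N/M>4\eta\lambda_1$, then (1) fails with probability at least $3/4$.*

## VI. Conclusion

Once correctly normalized, the eigenvalue bound of [8] follows with its stated constants from chi-square moments and a calculation on a single column. The same argument gives an explicit noise term. The relevant noise scale is $\sigma^2N/M$, so stronger compression requires cleaner data. We make no claim about the separate false alarm bound in Theorem 2 of [8].

## Appendix 1: Proofs of the Lemmas

*Proof of Lemma 1.* Let $g\sim\mathcal N(0,I_k)$ be independent of $B$. For fixed $B$, choose a top right singular vector $v$ of unit length. Then $\|Bg\|\ge\|B\|\,|\langle v,g\rangle|$, and $\langle v,g\rangle$ is standard normal. For fixed $g$, the variable $\|Bg\|$ has the law of $\|g\|\,\|Be_1\|$. Integrating in these two orders gives

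$$
\mu_1^p\;\mathbb E\|B\|^{2p}\le\mathbb E\|Bg\|^{2p}=\mu_k^p\;\mathbb E\|Be_1\|^{2p}.\qquad\blacksquare
$$

*Proof of Lemma 2.* For orthogonal $O$, the matrix $GO$ has the law of $G$, so $O^TAO$ has the law of $A$. Hence Lemma 1 applies to $A$.

Let $g_1,\dots,g_K$ be the columns of $G$, and let $X=\|g_1\|^2$. Then

$$
\|Ae_1\|^2=(X-M)^2+XZ,\qquad Z=\sum_{j=2}^K\Big\langle g_j,\frac{g_1}{\|g_1\|}\Big\rangle^2 .
$$

Given $g_1$, the variable $Z$ is $\chi^2_{K-1}$ (zero if $K=1$). It is therefore independent of $X$, and $[XZ]_p\le\mu_M\mu_K$.

Next, let $h$ be an independent copy of $g_1$. The vectors $a=(g_1+h)/\sqrt2$ and $b=(g_1-h)/\sqrt2$ are independent standard Gaussians, and

$$
X-M=\mathbb E\big(\|g_1\|^2-\|h\|^2\,\big|\,g_1\big)=\mathbb E\big(2\langle a,b\rangle\,\big|\,g_1\big).
$$

Conditioning on $a$ shows that $\langle a,b\rangle^2$ is a product of independent $\chi^2_M$ and $\chi^2_1$ variables. Jensen's inequality thus gives $[(X-M)^2]_p\le4\mu_M\mu_1$.

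Adding the two bounds yields $[\|Ae_1\|^2]_p\le\mu_M(4\mu_1+\mu_K)$, and Lemma 1 finishes the proof. $\blacksquare$

## Appendix 2: Proof of Theorem 1

*Reduction.* Let $D$ be the left side of (5). Since $\Psi_s$ has orthonormal columns, $G=\sqrt M\,\Phi\Psi_s$ has iid $\mathcal N(0,1)$ entries. Put $A=G^TG-MI$. By (2),

$$
\Sigma_{\mathbf y}=G\Lambda G^T/M+\Phi R\Phi^T .
$$

The $K$ largest eigenvalues of the first summand are the eigenvalues of

$$
\Lambda^{1/2}G^TG\Lambda^{1/2}/M=\Lambda+\Lambda^{1/2}A\Lambda^{1/2}/M.
$$

Two applications of Weyl's inequality give

$$
D\le\lambda_1\|A\|/M+\sigma^2\|\Phi\|^2. \tag{6}
$$

Set $t=\max(K/3,\ell)$ and $p=\lceil t\rceil$. By (A2) and $K\le M$, we have $t\le M/3$. Also $\delta^{-1/p}\le e^{\ell/t}\le e$.

*Signal term.* By (4), $\mu_M\le4M/3$, $\mu_K\le K+t\le4t$ and $\mu_1\ge2t/e$. Lemma 2 therefore gives

$$
\delta^{-1/p}\big[\|A\|^2\big]_p\le\tfrac43(4+2e)\,M\,(K+t)\,e^{\ell/t}.
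$$

We compare the last two factors with $M\varepsilon^2=K+2\ell+\sqrt{8K\ell}$.

- If $\ell\ge K/3$, then $M\varepsilon^2\ge2(K+\ell)$ and $(K+t)e^{\ell/t}=e(K+\ell)$.
- If $\ell\le K/3$, then $M\varepsilon^2\ge K+6\ell$ and $(K+t)e^{\ell/t}\le\frac43(K+6\ell)$, because $e^s\le1+2s$ on $[0,1]$.

In both cases $(K+t)e^{\ell/t}\le\frac e2M\varepsilon^2$. Since $\frac43(4+2e)\frac e2<17.11<4.14^2$, we obtain

$$
\delta^{-1/(2p)}\big[\|A\|\big]_{2p}\le4.14\,M\varepsilon. \tag{7}
$$

*Noise term.* For every unit vector $u$, the variable $M\|\Phi u\|^2$ is $\chi^2_M$. Moreover $2p\le2(M+2)/3\le M+1$. Applying Lemma 1 and (4) with the exponent $M+1$ gives

$$
\big[\|\Phi\|^2\big]_{2p}\le\big[\|\Phi\|^2\big]_{M+1}\le\frac{N+M}{2(M+1)/e}\cdot\frac{2M}{M}\le\frac{2eN}M. \tag{8}
$$

*Combining the terms.* Let $r$ be the right side of (5). Since $\delta^{-1/(2p)}\le\sqrt e$ and $2e^{3/2}<9$, inequalities (6)–(8) give $[D]_{2p}\le\delta^{1/(2p)}r$. By Markov's inequality,

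$$
\Pr(D>r)\le\mathbb E\,D^{2p}/r^{2p}\le\delta .
$$

This proves (5). Finally, $4.14\,\varepsilon\le0.976\,\eta$, so (A3) gives $r\le(0.976+9/400)\,\eta\lambda_1<\eta\lambda_1$. This proves (1). $\blacksquare$

## Appendix 3: Proof of Proposition 1

(a) We have $\mathbb E\,\xi_1\le\mathbb E\operatorname{tr}\Sigma_{\mathbf y}\le K\lambda_1M/N\to0$. Hence $|\lambda_1-\xi_1|\to\lambda_1$ in probability, while $\eta\to0$.

For (b) and (c), extend the first column $\psi_1$ of $\Psi_s$ to an orthonormal basis $\psi_1,\dots,\psi_N$. The vectors $\Phi\psi_j$ are independent $\mathcal N(0,I/M)$, and

$$
\Sigma_{\mathbf x}\succeq\lambda_1\psi_1\psi_1^T+\sigma^2\sum_{j\ge2}\psi_j\psi_j^T.
$$

Evaluating the quadratic form of $\Sigma_{\mathbf y}$ at $\Phi\psi_1/\|\Phi\psi_1\|$ gives

$$
\xi_1\ge(\lambda_1U+\sigma^2V)/M,\qquad U\sim\chi^2_M,\quad V\sim\chi^2_{N-1}. \tag{9}
$$

(b) Since $\ell/M\ge16$, we have $1+\eta\le1+4\sqrt2+6\sqrt{\ell/M}<2\ell/M$. For $M\ge2$ and $s\ge0$, we have $\Pr(U>s)\ge\Pr(\chi_2^2>s)=e^{-s/2}$. By (9),

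$$
\Pr\big(\xi_1>(1+\eta)\lambda_1\big)\ge e^{-M(1+\eta)/2}>e^{-\ell}=\delta .
$$

(c) By Chebyshev's inequality, each of the events $U<M-4\sqrt M$ and $V<N/2$ has probability at most $1/8$ when $N\ge100$. Outside these events, (9) and $4/\sqrt M\le\eta$ give

$$
\xi_1-\lambda_1\ge\frac{\sigma^2N}{2M}-\frac{4\lambda_1}{\sqrt M}>\eta\lambda_1.\qquad\blacksquare
$$
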